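\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Sharp de-Poissonization of $U$-statistics in Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bourguin, Durastanti, Marinucci and Peccati pass from Poisson to i.i.d.\ samples in their study of needlet $U$-statistics at a cost of $n^{-1/4}$. We ask how far apart the two laws really are. For every centred kernel of a given order, their $p$-Wasserstein distance is at most a constant times $n^{1/(2p)}$ times the $L^p$ influence of a single observation. The factor $n^{1/(2p)}$ is optimal for every order and every $p\ge2$. No limit law, degeneracy or spectral condition is assumed. Thus $n^{-1/4}$ is the true worst case under second moments, while for influences of order $n^{-1/2}$ with light tails the cost is $n^{-1/2}$ up to logarithms. Berry--Esseen bounds transfer between the two models at the latter cost.
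\end{abstract}

\section{Introduction and Overview}

\subsection{Motivations}

This paper determines the price of replacing a Poisson sample size by a fixed one in the law of a $U$-statistic. The question comes from \cite{BDMP}, where Gaussian approximations for needlet statistics on the sphere are proved on the Poisson space and then carried over to i.i.d.\ observations. The tool is a quantitative version of an argument of Dynkin and Mandelbaum \cite{DM}. If a centred $U$-statistic of unit variance is computed on the first $n$ terms of an i.i.d.\ sequence, and again on a Poisson$(n)$ number of terms, the two values differ by $O(n^{-1/4})$ in $L^2$. This error can exceed all the others, and it is the source of the phase transition discussed in \cite{BDMP}. The same term appears in \cite[Theorem 2.13]{PT}.

That coupling does no better, however regular the kernel is, because it adds or removes about $\sqrt n$ observations whose effects accumulate like a random walk. We show that the \emph{law} moves much less. It only feels, roughly, the largest of these $\sqrt n$ effects. The improvement resembles the passage from the Skorokhod embedding to the Koml\'os--Major--Tusn\'ady approximation \cite{KMT}, although here neither variable needs to be close to a Gaussian one.

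The earlier results known to us that go below $n^{-1/4}$ require more structure. D\"obler and Peccati \cite{DP} bound the distance to a Gaussian limit directly, without Poissonization. Bentkus and G\"otze \cite{BG} treat non-Gaussian limits of order two when at least nine eigenvalues of the kernel are non-zero. The closest work is that of Bentkus, G\"otze and Zaitsev \cite{BGZ}. They compare quadratic forms of i.i.d.\ sums with their Poissonized versions in Kolmogorov distance, at rate $n^{-1}$, in dimension at least nine and with constants depending on the spectrum. Our bounds hold for every order and are uniform in the kernel, which may depend on $n$ in any way.

The proof rests on two observations. Over a window of $\sqrt n$ observations a $U$-statistic is almost a martingale with conditionally Gaussian increments, and the law of such a martingale moves with a velocity given by the regression of the last increment on the present value. Moreover, this regression is small, because a normalized $U$-statistic is also a reversed martingale \cite{Berk}. Bounding a transport distance by a velocity goes back to Benamou and Brenier \cite{BB}, and is used for normal approximation in \cite{LNP,Bonis,FK}. Here there is no target law towards which to flow. The main difficulty is that conditional expectations are unstable under coupling errors, and it is resolved in Proposition \ref{p:flow}.

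\subsection{Poissonized $U$-statistics}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $\mu$ on a measurable space $E$. Write $[i]=\{1,\dots,i\}$, $\F_i=\sigma(X_1,\dots,X_i)$ and $X_I=(X_i)_{i\in I}$. Fix integers $m\ge1$ and $n\ge\max(m,2)$. A \emph{kernel} is a symmetric square-integrable function $h:E^m\to\R^d$ with $\E h(X_1,\dots,X_m)=0$. Both $h$ and $\mu$ may depend on $n$. We put
\[
U_i=\sum_{I\subset[i],\,|I|=m}h(X_I),\qquad i\ge0 .
\]
Let $N$ be a Poisson variable of mean $n$, independent of the $X_i$. Then $U_N$ is the $U$-statistic with kernel $h$ of a Poisson measure with control $n\mu$. The \emph{influence of one observation} is
\[
\Delta_p=\big\|U_n-\E[U_n\mid\F_{n-1}]\big\|_p ,\qquad p\ge2 .
\]
Up to a factor $2$, this is the $L^p$ norm of the change in $U_n$ when one observation is resampled. Orthogonality of the Hoeffding decomposition gives
\begin{equation}\label{e:D2}
n^{-1/2}\|U_n\|_2\le\Delta_2\le (m/n)^{1/2}\|U_n\|_2 .
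\end{equation}

The Wasserstein distance $W_p(Y,Y')$ is the infimum of $\|Y-Y'\|_p$ over all couplings. On the line it is attained, for all $p$ at once, by the quantile coupling. We write $d_K$ for the Kolmogorov distance. As in \cite{BDMP}, $d_2(Y,Y')$ is the supremum of $|\E g(Y)-\E g(Y')|$ over $g\in C^2(\R^d)$ with $|\nabla g|\le1$ and $\|\mathrm{Hess}\,g\|_{op}\le1$. Unless otherwise stated, $C$ denotes a constant that depends only on $m$ and may change from line to line.

\subsection{Statement of the main results}

\subsubsection{Upper bounds}

\begin{theorem}\label{t:main}
Let $2\le p\le n$ and let $h\in L^p(\mu^m)$ be a real kernel. Then
\[
W_p(U_n,U_N)\le C\,p^5\,n^{1/(2p)}\,\Delta_p .
\]
\end{theorem}

Suppose that $U_n$ has unit variance. By \eqref{e:D2}, the case $p=2$ is the rate $n^{-1/4}$ of \cite{BDMP}. If $\Delta_p$ has the same order as $\Delta_2$, the rate is $n^{-1/2+1/(2p)}$. Taking $p=\log n$ gives the following transfer principle.

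\begin{corollary}\label{c:kol}
Let $n\ge8$, let $h\in L^{\log n}(\mu^m)$ be a real kernel, and put $\delta_n=C(\log n)^5\Delta_{\log n}$ with a suitable $C$. Under the quantile coupling,
\[
\P(|U_n-U_N|>x\delta_n)\le x^{-\log n},\qquad x>0 .
\]
Consequently, for every random variable $Y$ with a density bounded by $L$,
\[
|d_K(U_n,Y)-d_K(U_N,Y)|\le 3L\delta_n+n^{-1}.
\]
\end{corollary}

For vectors of $U$-statistics no assumption on the covariance matrix is needed.

\begin{theorem}\label{t:vector}
Let $2\le p<\infty$ and let $h\in L^p(\mu^m;\R^d)$ be a kernel. Then
\begin{equation}\label{e:W1}
W_1(U_n,U_N)\le C\,d\sqrt{\log n}\;n^{1/(2p)}\Delta_p ,
\end{equation}
and the logarithm can be omitted when $d=1$. Moreover,
\begin{equation}\label{e:d2}
d_2(U_n,U_N)\le Cn^{-1/2}\big(\|U_n\|_2+\|U_n\|_2^2\big).
\end{equation}
\end{theorem}

\begin{remark}
Even for sums ($m=1$), Theorem \ref{t:main} cannot be obtained by comparing both variables with a Gaussian one. Sakhanenko's inequality \cite{Sak} bounds that distance by a multiple of $n^{1/p}\Delta_p$, and this order is attained by centred Bernoulli$(1/n)$ summands.
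\end{remark}

\subsubsection{Lower bounds}

\begin{theorem}\label{t:lower}
Fix $m\ge1$ and $p\ge2$. The following hold for all large $n$, with positive constants depending only on $m$ and $p$.
\begin{enumerate}
\item[(a)] There is a completely degenerate real kernel of order $m$ with $\|U_n\|_2=1$ such that
\[
W_1(U_n,U_N)\ge c\,n^{-1/4}\ge c'\,n^{1/(2p)}\Delta_p .
\]
For $m=2$ one can take a rotation-invariant kernel of uniform points on any sphere $\mathbb S^q$.
\item[(b)] If $m>p-1$, there is a real kernel of order $m$ with $\|U_n\|_2\asymp1$ and $\Delta_p\asymp n^{-1/2}$ such that
\[
W_1(U_n,U_N)\ge c\,\big(n^{-1/2+1/(2p)}\big)^{1+1/m}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By part (a), the factor $n^{1/(2p)}$ in Theorem \ref{t:main} is optimal for each $m$ and $p$, even if $W_p$ is replaced by $W_1$. In particular, no coupling improves the lemma of \cite{BDMP} under its own assumptions. Part (b) concerns the smaller class of kernels with $\Delta_p\asymp\Delta_2$. There, $1/2-1/(2p)$ is the best exponent valid for all orders; we do not determine the best one for each fixed order. Finally, for a sum of random signs $\Delta_p=1$ for all $p$, while $|U_n-U_N|\ge1$ with probability at least $\P(N-n\text{ is odd})\to1/2$ under every coupling. So the coupling in Corollary \ref{c:kol} is optimal up to the logarithmic factor.
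\end{remark}

\subsubsection{Applications to fixed kernels and to needlet statistics}

The first application is to the setting of \cite{DM}, with any degree of degeneracy.

\begin{corollary}\label{c:fixed}
Let $\mu$ and the real kernel $h\neq0$ be independent of $n$. If $h\in L^p(\mu^m)$ with $p\ge2$, then
\[
W_p(U_n,U_N)/\|U_n\|_2=O\big(n^{-1/2+1/(2p)}\big).
\]
If $h$ is bounded, then $\delta_n/\|U_n\|_2=O\big(n^{-1/2}(\log n)^{m+4}\big)$.
\end{corollary}

Now let $\mu$ be uniform on $\mathbb S^q$, and let $\psi_{jk}$ be spherical needlets with dilation parameter $B>1$. The Sobolev statistic of \cite{BDMP} has kernel $H_j(x,y)=\sum_k\psi_{jk}(x)\psi_{jk}(y)$. We only use the following facts from that paper: $H_j$ is rotation-invariant and completely degenerate, and for all $j$ beyond some $j_0$,
\begin{equation}\label{e:needlet}
\|H_j\|_\infty=O(B^{qj}),\qquad \|H_j\|_2^2\asymp B^{qj}.
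\end{equation}
Let $U^j$ be the $U$-statistic with kernel $\binom n2^{-1/2}H_j/\|H_j\|_2$, so that $\|U^j_n\|_2=1$.

\begin{corollary}\label{c:needlet}
Uniformly in $j\ge j_0$, Corollary \ref{c:kol} applies to $U^j$ with
\[
\delta_n=O\Big((\log n)^6\big(n^{-1/2}+B^{qj/2}n^{-1}\big)\Big).
\]
For any $d$ such levels, the $d_2$ distance between the i.i.d.\ and the Poisson vector is at most $Cd\,n^{-1/2}$.
\end{corollary}

Hence, under uniformity, the term $n^{-1/4}$ can be deleted from the bound in \cite{BDMP} for the i.i.d.\ Sobolev vector, and the associated phase transition disappears. By Theorem \ref{t:lower}(a), there are nevertheless Sobolev-type statistics for which a Wasserstein error of order $n^{-1/4}$ does occur.

\subsection{Plan of the paper}

Theorems \ref{t:main}, \ref{t:vector} and \ref{t:lower} are proved in Sections \ref{s:main}, \ref{s:vector} and \ref{s:lower}. Section \ref{s:aux} contains the results quoted from the literature, the transport inequality on which the argument rests, the coupling and moment estimates, and the proofs of the corollaries.

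\section{Proof of Theorem \ref{t:main}}\label{s:main}

\paragraph{Reduction to a martingale.}
This step also applies to vector kernels. Write the Hoeffding decomposition as $h(x)=\sum_{\emptyset\ne I\subset[m]}h_{|I|}(x_I)$, with each $h_l$ symmetric and completely degenerate. Put $g_l=\binom{n-l}{m-l}h_l$ and
\begin{equation}\label{e:M}
M_i^{(l)}=\sum_{\substack{I\subset[i]\\|I|=l}}g_l(X_I),\qquad
M_i=\sum_{l=1}^mM_i^{(l)},\qquad
V_i(x)=\sum_{l=1}^m\sum_{\substack{I\subset[i]\\|I|=l-1}}g_l(X_I,x).
\end{equation}
Then $(M_i)$ is a martingale, $M_n=U_n$ and $M_{i+1}-M_i=V_i(X_{i+1})$. We denote the norm of $L^2(\mu;\R^d)$ by $|\cdot|_\mu$.

Fix an integer $n'\ge0$ and set
\[
k=|n'-n|,\qquad \kappa=1+k/\sqrt n,\qquad \varepsilon=n^{1/(2p)}\kappa\,\Delta_p .
\]
We have $U_{n'}=\sum_lc_lM^{(l)}_{n'}$, where $c_l=\prod_{i=l}^{m-1}\frac{n'-i}{n-i}$ satisfies $|c_l-1|\le C(k/n)(1+n'/n)^m$. Lemma \ref{l:hoeff}(i) therefore gives
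\begin{equation}\label{e:reduce}
\|U_{n'}-M_{n'}\|_p+\one_{\{k>n/8\}}\|M_{n'}-M_n\|_p\le C\,\frac kn\Big(1+\frac{n'}n\Big)^{2m}\|U_n\|_p .
\end{equation}
By Lemma \ref{l:window}(a), the right-hand side is at most $Cp\,\varepsilon(1+n'/n)^{2m}$. We shall prove that
\begin{equation}\label{e:near}
W_p(M_n,M_{n'})\le Cp^4\varepsilon\qquad\text{whenever }1\le k\le n/8 .
\end{equation}
Together these estimates give $W_p(U_n,U_{n'})\le Cp^4\varepsilon(1+n'/n)^{2m}$ for every $n'$. Since $W_p^p$ is convex under mixtures,
\[
W_p(U_n,U_N)\le Cp^4n^{1/(2p)}\Delta_p\,\Big\|\Big(1+\frac{|N-n|}{\sqrt n}\Big)\Big(1+\frac Nn\Big)^{2m}\Big\|_p .
\]
The last norm is at most $C\sqrt p$, by the Cauchy--Schwarz inequality, the bound $\|N-n\|_a\le C(\sqrt{an}+a)$ for $a\ge1$, and $p\le n$. So the theorem follows from \eqref{e:near}.

\paragraph{A conditionally Gaussian model.}
Let $1\le k\le n/8$ and $j=\min(n,n')-2k$. Then $\{n,n'\}=\{j+2k,j+3k\}$, $j\ge n/2$ and $j+3k\le2n$. Define
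\[
u=M_j,\qquad w=M_{j+k},\qquad s=\sqrt k\,|V_j|_\mu,\qquad s'=\sqrt k\,|V_{j+k}|_\mu,\qquad S_r=\sum_{i=1}^rV_j(X_{j+i}).
\]
For $r\le3k$, Lemma \ref{l:window}(c) gives
\begin{equation}\label{e:lin}
\|M_{j+r}-u-S_r\|_p\le Cp^2\kappa\Delta_p .
\end{equation}
Given $\F_j$, the variable $S_r$ is a sum of centred i.i.d.\ terms, with variance $rs^2/k$. We apply Lemma \ref{l:couple} conditionally on $\F_j$. Its parameter $\rho$ is then random, and Lemma \ref{l:window}(a) shows that
\begin{equation}\label{e:rho}
\|\rho\|_p=r^{1/p}\|V_j(X_{j+1})\|_p\le Ck^{1/p}\Delta_p\le C\varepsilon .
\end{equation}
Using $r=2k$ and $r=3k$, we obtain
\begin{equation}\label{e:model}
W_p\big(M_{j+2k},u+\sqrt2\,sG\big)+W_p\big(M_{j+3k},u+\sqrt3\,sG\big)\le Cp^2\varepsilon
\end{equation}
for any standard Gaussian variable $G$ independent of $\F_j$.

\paragraph{The law of the model moves slowly.}
From now on let $G$ be the variable supplied by Lemma \ref{l:couple} for $r=k$. It is standard Gaussian conditionally on $\F_j$, hence independent of $(u,s)$. We estimate the three terms in Proposition \ref{p:flow}. The error $R=|w-u-sG|+|s'-s|$ is at most $R_1+R_2$, where
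\[
R_1=|S_k-sG|,\qquad R_2=|w-u-S_k|+\sqrt k\,|V_{j+k}-V_j|_\mu .
\]
Lemma \ref{l:couple} and \eqref{e:rho} control $R_1$, while \eqref{e:lin} and Lemma \ref{l:window}(b) control $R_2$:
\[
\|(1+|G|)R_1\|_p\le Cp^{3/2}\varepsilon,\qquad \|R_2\|_p\le Cp^2\kappa\Delta_p .
\]
In particular $\|R\|_p\le Cp^2\varepsilon$.

Next, put $\lambda=\sqrt{2p\log n}$. Since $\log n\le pn^{1/p}$, we have $\lambda\le\sqrt2\,p\,n^{1/(2p)}$. Also
\[
|G|\min(s,R)\le|G|R_1+\lambda R_2+s|G|\one_{\{|G|>\lambda\}} .
\]
In the last term $s$ and $G$ are independent, $\|s\|_p\le C\sqrt n\,\Delta_p$ by Lemma \ref{l:window}(a), and
\[
\|G\one_{\{|G|>\lambda\}}\|_p\le\|G\|_{2p}\,e^{-\lambda^2/(4p)}\le C\sqrt{p/n}.
\]
Hence $\|G\min(s,R)\|_p\le Cp^3\varepsilon$.

Finally, $w$ and $s'$ are symmetric functions of $X_1,\dots,X_{j+k}$. Lemma \ref{l:window}(d) therefore gives $\|\E[w-u\mid w,s']\|_p\le Cp\,\varepsilon$. Proposition \ref{p:flow} now yields
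\[
W_p\big(u+\sqrt2\,sG,\;u+\sqrt3\,sG\big)\le Cp^4\varepsilon .
\]
Together with \eqref{e:model}, this proves \eqref{e:near}. \qed

\section{Proof of Theorem \ref{t:vector}}\label{s:vector}

We keep the notation $k,\kappa,\varepsilon,j,u,w,S_r$ of Section \ref{s:main}. We now use \eqref{e:reduce} and Lemma \ref{l:window} only with exponent $2$, and recall that $\Delta_2\le\Delta_p$, so that no constant depends on $p$. Let $\theta=\sqrt{d\log n}$ if $d\ge2$, and $\theta=1$ if $d=1$. By the same reduction as before, \eqref{e:W1} follows once we show that
\begin{equation}\label{e:near1}
W_1(M_n,M_{n'})\le C\sqrt d\,\theta\varepsilon\qquad\text{whenever }1\le k\le n/8 .
\end{equation}
The roles of $s$ and $s'$ are played by the matrices
\[
T=\Big(k\int V_jV_j^{\top}d\mu\Big)^{1/2},\qquad T'=\Big(k\int V_{j+k}V_{j+k}^{\top}d\mu\Big)^{1/2}.
\]
By \eqref{e:AY} and Lemma \ref{l:window}(b), $\|T'-T\|_{HS}$ has $L^2$ norm at most $C\varepsilon$. Apply the first part of Lemma \ref{l:couple} conditionally on $\F_j$, with a measurable choice of optimal couplings. In view of \eqref{e:rho} and Lemma \ref{l:window}(c), we obtain a standard Gaussian vector $G$, independent of $\F_j$, such that
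\begin{equation}\label{e:model1}
\|R\|_2+\sum_{i=2,3}W_2\big(M_{j+ik},u+\sqrt i\,TG\big)\le C\theta\varepsilon,\qquad R=|w-u-TG|+\|T'-T\|_{HS}.
\end{equation}

Let $G'$ be a standard Gaussian vector independent of everything else. For $1\le t\le\sqrt2$ put
\[
Y^0_t=u+T(G+tG'),\qquad Y^1_t=w+tT'G'.
\]
Let $g\in C^1(\R^d)$ be $1$-Lipschitz. The vector $G'-tG$ is centred and independent of $(u,T,G+tG')$. Using this, and then Gaussian integration by parts in $G'$, we find
\[
\frac{d}{dt}\E g(Y_t^0)=\E\langle TG',\nabla g(Y_t^0)\rangle=t\,\E\langle TG,\nabla g(Y_t^0)\rangle=\E\big[\langle G,G'\rangle g(Y_t^0)\big].
\]
Replacing $Y^0_t$ by $Y^1_t$ in the last expression costs at most $\sqrt d\,\|Y_t^0-Y_t^1\|_2\le C\sqrt d\,\|R\|_2$. A second integration by parts gives
\[
\E\big[\langle G,G'\rangle g(Y_t^1)\big]=t\,\E\langle T'G,\nabla g(Y_t^1)\rangle .
\]
Here $T'G$ may be replaced by $w-u$ at a cost of at most $t\,\E[R(1+|G|)]\le C\sqrt d\,\|R\|_2$. Since $w$ and $T'$ are symmetric in $X_1,\dots,X_{j+k}$, Lemma \ref{l:window}(d) gives
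\[
|\E\langle w-u,\nabla g(Y^1_t)\rangle|\le\|\E[w-u\mid w,T']\|_1\le C\varepsilon .
\]
Thus $|\frac d{dt}\E g(Y^0_t)|\le C\sqrt d\,\theta\varepsilon$. The variable $Y^0_t$ has the law of $u+\sqrt{1+t^2}\,TG$. Integrating in $t$ and using \eqref{e:model1} and Kantorovich duality, we get \eqref{e:near1}.

For \eqref{e:d2}, expand the test function around the earlier of $M_n$ and $M_{n'}$. The linear term has mean zero by the martingale property. For $k\le n/8$, Lemma \ref{l:hoeff}(ii) then gives
\[
d_2(M_n,M_{n'})\le\tfrac12\|M_n-M_{n'}\|_2^2\le C(k/n)\|U_n\|_2^2 .
\]
Combine this with \eqref{e:reduce} and average over $n'=N$. \qed

\section{Proof of Theorem \ref{t:lower}}\label{s:lower}

In this section constants may depend on $m$ and $p$, and $G$ is a standard Gaussian variable.

\paragraph{Part (a).}
Let $\mu$ be uniform on $\R/\mathbb Z$, and put
\[
\alpha=\sqrt n\Big/\binom nm,\qquad h(x_1,\dots,x_m)=\one_{\{x_1+\dots+x_m\in[0,\alpha)\}}-\alpha .
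\]
This kernel is completely degenerate, so $\|U_n\|_2^2=\binom nm\alpha(1-\alpha)\sim\sqrt n$. The variable $U_n+\sqrt n$ is an integer. On the other hand, $U_N+\sqrt n$ is congruent modulo $1$ to
\[
-\sqrt n\,\Big(\binom Nm\Big/\binom nm-1\Big),
\]
which converges in law to $-mG$. Testing against $x\mapsto\operatorname{dist}(x+\sqrt n,\mathbb Z)$ gives
\[
\liminf_{n\to\infty}W_1(U_n,U_N)\ge\E\operatorname{dist}(mG,\mathbb Z)>0 .
\]

We have $U_n-\E[U_n\mid\F_{n-1}]=Z-m/\sqrt n$, where $Z$ counts the $m$-subsets $I$ of $[n]$ that contain $n$ and satisfy $\sum_{i\in I}X_i\in[0,\alpha)$. Let $a=\lceil p\rceil$ and expand $\E Z^a$ as a sum over $a$-tuples of $m$-subsets containing $n$. Suppose that the indicator vectors of a tuple have rank $r$ over $\mathbb Q$, and choose $r$ linearly independent ones. The corresponding sums are independent and uniform on $\R/\mathbb Z$, as their Fourier coefficients show. So the tuple contributes at most $\alpha^r$. The chosen sets also cover all the others, so there are $O(n^{r(m-1)})$ tuples of rank $r$. Consequently
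\[
\E Z^p\le\E Z^a\le C\sum_{r=1}^a(n^{m-1}\alpha)^r\le Cn^{-1/2}.
\]
Hence $n^{1/(2p)}\Delta_p\le C$. Dividing $h$ by $\|U_n\|_2\sim n^{1/4}$ proves the claim.

On $\mathbb S^q$ with $m=2$, take $h(x,y)=\one_{\{\langle x,y\rangle>\beta\}}-\alpha$, with $\beta$ chosen so that the corresponding cap has probability $\alpha$. The argument is the same, and $Z$ is now binomial with mean $2/\sqrt n$.

\paragraph{Part (b).}
Let $X_i=(\xi_i,\zeta_i)$, where $\xi_i$ is standard Gaussian and $\zeta_i$ is an independent Bernoulli variable with mean $n^{-1/2}$. Put $\tau=n^{-1/2+1/(2p)}$, and let $P(x,t)=\exp(-\frac t2\partial_x^2)x^m$ be the heat polynomial with $P(x,0)=x^m$. Then
\[
M_r=P\Big(n^{-1/2}\sum_{i\le r}\xi_i,\ \frac rn-1\Big)-\E G^m+\tau\sum_{i\le r}(\zeta_i-n^{-1/2})
\]
is a centred martingale. Each $M_r$ is symmetric and is a sum of functions of at most $m$ observations. Its Hoeffding kernels $g_l$ do not depend on $r$, by the martingale property. So $(M_r)$ is the martingale \eqref{e:M} of the kernel whose components are $h_l=g_l/\binom{n-l}{m-l}$. Since $\tau^2\sqrt n\le1$, we have $\|U_n\|_2\asymp1$. Moreover
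\[
\Delta_p=\|M_n-M_{n-1}\|_p\le Cn^{-1/2}+2\tau n^{-1/(2p)}\le Cn^{-1/2},
\]
and the reverse bound follows from \eqref{e:D2}.

Take $G$ independent of $N$ and of the $\zeta_i$, and put $A_r=G^m-\E G^m+\tau\sum_{i\le r}(\zeta_i-n^{-1/2})$. Then $A_n$ has the law of $U_n$. We also have $W_1(U_N,A_N)=O(n^{-1/2})$, by \eqref{e:reduce} and because
\[
\big\|P\big(\sqrt{N/n}\,G,\ N/n-1\big)-G^m\big\|_1=O(n^{-1/2}).
\]
Let $\varphi=|\E\exp(2\pi\mathrm i\,G^m/\tau)|$. Since $m\ge2$, stationary phase at the origin gives $\varphi\asymp\tau^{1/m}$. The $\zeta_i$ are integers, so
\[
|\E e^{2\pi\mathrm iA_n/\tau}|=\varphi,\qquad
|\E e^{2\pi\mathrm iA_N/\tau}|=\varphi\,|\E e^{-2\pi\mathrm iN/\sqrt n}|=\varphi\,\big(e^{-2\pi^2}+o(1)\big).
\]
The function $x\mapsto e^{2\pi\mathrm ix/\tau}$ is $(2\pi/\tau)$-Lipschitz. Therefore
\[
W_1(U_n,U_N)\ge c\,\tau^{1+1/m}-Cn^{-1/2}.
\]
The last term is negligible because $m>p-1$. \qed

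\section{Auxiliary results}\label{s:aux}

\subsection{Background inequalities}

We use four known results, in which all constants are absolute.

Let $\xi_1,\dots,\xi_r$ be martingale differences in a separable Hilbert space, and let $\sigma_i^2$ be the conditional expectation of $|\xi_i|^2$ given the past. The Rosenthal--Burkholder inequality of Pinelis \cite[Theorem 4.1]{Pin} implies that, for $p\ge2$,
\begin{equation}\label{e:RB}
\Big\|\sum_{i=1}^r\xi_i\Big\|_p\le Cp\Big(\sqrt r\max_i\|\sigma_i\|_p+r^{1/p}\max_i\|\xi_i\|_p\Big).
\end{equation}

For square-integrable random vectors $Y,Y'$ in $\R^d$, the inequality of Araki and Yamagami \cite{AY}, applied to the operators $x\mapsto\langle x,Y-\E Y\rangle$ and $x\mapsto\langle x,Y'-\E Y'\rangle$, gives
\begin{equation}\label{e:AY}
\big\|\mathrm{Cov}(Y)^{1/2}-\mathrm{Cov}(Y')^{1/2}\big\|_{HS}\le\sqrt2\,\|Y-Y'\|_2 .
\end{equation}

Finally, let $S$ be a sum of $r$ centred i.i.d.\ vectors in $\R^d$ of norm at most $\beta$, and let $\Gamma$ be centred Gaussian with the same covariance. Then
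\begin{align}
W_2(S,\Gamma)&\le\beta\sqrt{d\,(32+2\log_2r)},\label{e:EMZ}\\
W_a(S,\Gamma)&\le Ca\beta\qquad\text{for all }a\ge1,\text{ if }d=1.\label{e:Rio}
\end{align}
The first bound is \cite[Theorem 1]{EMZ}. The second is the moment form of Rio's bound \cite{Rio}, by which the minimal distance for the Orlicz function $e^x-1$ is at most $C\beta$.

\subsection{Transport along a conditionally Gaussian flow}

Here $p\ge2$, $p'=p/(p-1)$, and constants are absolute.

\begin{lemma}\label{l:gauss}
For $i=0,1$ let $\gamma_i$ be the density of $\mathcal N(x_i,y_i^2)$, with $y_i>0$. Put $\delta=|x_1-x_0|+|y_1-y_0|$. For a bounded measurable function $\psi$, put $\Lambda=\big(\int|\psi|^{p'}(\gamma_0+\gamma_1)\big)^{1/p'}$. Then
\begin{align}
y_0\Big|\int\psi\,(\gamma_0-\gamma_1)\Big|&\le Cp\,\min(y_0,\delta)\,\Lambda,\label{e:g1}\\
\Big|\int\psi(z)\big[(z-x_0)\gamma_0(z)-(z-x_1)\gamma_1(z)\big]dz\Big|&\le Cp^{3/2}\,\delta\,\Lambda.\label{e:g2}
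\end{align}
\end{lemma}

\begin{proof}
Recall that $\|G\|_a\le\sqrt a$ for a standard Gaussian $G$. If $\delta>y_0/2$, then $y_0\le2\min(y_0,\delta)$ and $y_0+y_1\le5\delta$. Both bounds then follow from H\"older's inequality, applied to each density separately.

If $\delta\le y_0/2$, put $\zeta=(z-x_0)/y_0$. Then
\[
\frac{|\gamma_0-\gamma_1|}{\gamma_0+\gamma_1}\le\Big|\log\frac{\gamma_0}{\gamma_1}\Big|\le C\frac{\delta}{y_0}(1+\zeta^2).
\]
Under either density, $|\zeta|$ is stochastically dominated by $2(1+|G|)$. H\"older's inequality for the measure $\gamma_0+\gamma_1$ now gives \eqref{e:g1}. It also gives \eqref{e:g2}, because the bracket equals $y_0\zeta(\gamma_0-\gamma_1)+(x_1-x_0)\gamma_1$.
\end{proof}

\begin{proposition}\label{p:flow}
Let $u,w,s,s'\in L^p$ be real random variables with $s,s'\ge0$. Let $G$ be a standard Gaussian variable on the same space, independent of $(u,s)$. Put $R=|w-u-sG|+|s'-s|$. Then
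\[
W_p\big(u+\sqrt2\,sG,\;u+\sqrt3\,sG\big)\le C\Big(p^{3/2}\|R\|_p+p\,\|G\min(s,R)\|_p+\big\|\E[w-u\mid w,s']\big\|_p\Big).
\]
\end{proposition}

\begin{proof}
We may assume that $s,s'\ge\eta$ for a constant $\eta>0$: otherwise add $\eta$ to both and let $\eta\to0$ at the end. Let $G'$ be standard Gaussian and let $\iota$ be uniform on $\{0,1\}$, independent of each other and of all the given variables. For $1\le t\le\sqrt2$ put
\[
Y^0_t=u+sG+tsG',\qquad Y^1_t=w+ts'G',\qquad Y_t=Y_t^{\iota}.
\]
We transport the mixture $Y_t$, because its density dominates half of each of the two densities to be compared. Note that $Y^0_t$ has the law of $u+\sqrt{1+t^2}\,sG$, and that $\|Y_t-Y^0_t\|_p\le C\sqrt p\,\|R\|_p$. It is therefore enough to bound $W_p(Y_1,Y_{\sqrt2})$.

Write $\dot Y=\partial_tY_t$, which equals $sG'$ or $s'G'$ according to $\iota$. The distribution function $F_t(z)$ of $Y_t$ is $C^1$ in $(t,z)$, with $\partial_zF_t>0$ and
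\[
-\partial_tF_t(z)/\partial_zF_t(z)=\E[\dot Y\mid Y_t=z]=:v_t(z).
\]
The quantile function $Q_t$ thus satisfies $\partial_tQ_t=v_t(Q_t)$, and Minkowski's inequality gives
\begin{equation}\label{e:BB}
W_p(Y_1,Y_{\sqrt2})\le\int_1^{\sqrt2}\big\|\E[\dot Y\mid Y_t]\big\|_p\,dt .
\end{equation}

Fix $t$ and a bounded measurable $\psi$ with $\|\psi(Y_t)\|_{p'}\le1$. Conditionally on $(u,w,s,s',G)$, apply Lemma \ref{l:gauss} with
\[
(x_0,y_0)=(u+sG,\ ts),\qquad (x_1,y_1)=(w,\ ts').
\]
Then $\delta\le\sqrt2R$, and the random variable $\Lambda$ satisfies $\E\Lambda^{p'}=2\,\E|\psi(Y_t)|^{p'}\le2$. We claim that
\begin{align*}
\E[\dot Y\psi(Y_t)]&=\E[sG'\psi(Y^0_t)]+O\big(p^{3/2}\|R\|_p\big),\\
\E[sG'\psi(Y^0_t)]&=t\,\E[sG\,\psi(Y^0_t)],\\
\E[sG\,\psi(Y^0_t)]&=\E[sG\,\psi(Y^1_t)]+O\big(p\,\|G\min(s,R)\|_p\big),\\
\E[sG\,\psi(Y^1_t)]&=\E\big[\E[w-u\mid w,s']\,\psi(Y^1_t)\big]+O\big(\|R\|_p\big).
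\end{align*}
The first and third lines follow from \eqref{e:g2} and \eqref{e:g1} respectively, and from H\"older's inequality. The second holds because $G'-tG$ is centred and independent of $(u,s,G+tG')$. For the fourth, replace $sG$ by $w-u$, use $\|\psi(Y^1_t)\|_{p'}\le2$, and condition on $(w,s',G')$.

The remaining expectation is at most $2\|\E[w-u\mid w,s']\|_p$ in absolute value. Taking the supremum over $\psi$ bounds the integrand in \eqref{e:BB} as required.
\end{proof}

\subsection{Gaussian coupling of a block}

The next lemma is a variant of Sakhanenko's bound \cite{Sak}. We need the additional weight $1+|G|$.

\begin{lemma}\label{l:couple}
Let $p\ge2$, and let $S$ be the sum of centred i.i.d.\ vectors $\xi_1,\dots,\xi_r$ in $L^p$ with values in $\R^d$. Put $T=\mathrm{Cov}(S)^{1/2}$ and $\rho=r^{1/p}\|\xi_1\|_p$. For a standard Gaussian vector $G$,
\[
W_2(S,TG)\le C\sqrt{d\log(2r)}\,\rho .
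\]
If $d=1$, the logarithm can be omitted, and $G$ can be constructed from the $\xi_i$ and independent randomness so that
\[
\big\|(1+|G|)(S-TG)\big\|_p\le Cp^{3/2}\rho .
\]
\end{lemma}

\begin{proof}
We may assume $\rho>0$. Put $Z_i=|\xi_i|\one_{\{|\xi_i|>2\rho\}}$ and $Z=\sum_iZ_i$. Markov's inequality gives $\P(Z_1\neq0)\le1/4$, and $r\,\E Z_1^a\le\rho^a$ for $1\le a\le p$. Hence $\|Z\|_2\le\sqrt2\rho$ and, by \eqref{e:RB}, $\|Z\|_p\le Cp\rho$.

Let $\tilde\xi_i=\xi_i$ if $Z_i=0$. Otherwise let $\tilde\xi_i$ be a fresh sample from the law of $\xi_1$ given $|\xi_1|\le2\rho$. The $\tilde\xi_i$ are i.i.d.\ with this conditional law, and they are independent of $(Z_i)_i$. Their sum $\tilde S$ satisfies $|S-\tilde S|\le2Z$. With $\tilde T=\mathrm{Cov}(\tilde S)^{1/2}$, it follows from \eqref{e:AY} that
\[
\|S-\tilde S\|_2+|\E\tilde S|+\|T-\tilde T\|_{HS}\le C\rho .
\]
The summands of $\tilde S-\E\tilde S$ are bounded by $4\rho$. So \eqref{e:EMZ} and \eqref{e:Rio} give the two bounds on $W_2$.

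If $d=1$, let $G$ be the randomized quantile transform of $\tilde S$. It is independent of $Z$. By \eqref{e:Rio}, the variable $\tilde R=\tilde S-\E\tilde S-\tilde TG$ satisfies $\|\tilde R\|_{2p}\le Cp\rho$. Moreover
\[
|S-TG|\le2Z+|\tilde R|+C\rho(1+|G|).
\]
Multiply by $1+|G|$ and take $L^p$ norms, using independence for the first term and the Cauchy--Schwarz inequality for the second.
\end{proof}

\subsection{Moment estimates for Hoeffding martingales}

Let $p\ge2$ and let $\mathbb H$ be a separable Hilbert space. A \emph{Hoeffding martingale} of order $m\ge0$ is a sequence
\[
F_i=\sum_{l=0}^mF_i^{(l)},\qquad F_i^{(l)}=\sum_{I\subset[i],\,|I|=l}f_l(X_I),
\]
where $f_0\in\mathbb H$, and $f_l\in L^p(\mu^l;\mathbb H)$ is symmetric and completely degenerate for $l\ge1$. We write $\sigma_i(F)^2=\E[|F_{i+1}-F_i|^2\mid\F_i]$.

\begin{lemma}\label{l:hoeff}
For a Hoeffding martingale of order $m$ and any integer $n\ge\max(m,1)$:
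\begin{enumerate}
\item[(i)] $\|F_i^{(l)}\|_p\le C(1+i/n)^m\|F_n\|_p$ for all $i$ and $l$;
\item[(ii)] $\|\sigma_i(F)\|_p\le Cn^{-1/2}\|F_n\|_p$ and $\|F_{i+1}-F_i\|_p\le Cn^{-1/p}\|F_n\|_p$ for $i\le2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J\subset[a]$ and $t\in[0,1]$. Select each index of $J$ independently with probability $1-t$, integrate out the selected variables, and average over the selection. This is a contraction of $L^p$, and it multiplies $f_l(X_I)$ by $t^{|I\cap J|}$. The image of $F_a$ is a polynomial of degree at most $m$ in $t$. Lagrange interpolation therefore gives, for each $r$,
\begin{equation}\label{e:proj}
\Big\|\sum_{I\subset[a],\ |I|\le m,\ |I\cap J|=r}f_{|I|}(X_I)\Big\|_p\le C\|F_a\|_p .
\end{equation}
Taking $a=n$ and $J=[n]$ proves (i) for $i=n$. The case $i<n$ follows because $F^{(l)}$ is a martingale. For $i>n$, the variable $F_i^{(l)}$ is $\binom il/\binom nl$ times an average of copies of $F_n^{(l)}$, indexed by the $n$-subsets of $[i]$. This proves (i).

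For (ii), take $a=i+n$, $J=\{i+1,\dots,i+n\}$ and $r=1$. Given $\F_i$, the sum in \eqref{e:proj} is $S=\xi_1+\dots+\xi_n$, where the $\xi_b$ are centred i.i.d.\ copies of $F_{i+1}-F_i$. By (i), $\|S\|_p\le C\|F_n\|_p$. Jensen's inequality gives $\E[|S|^p\mid\F_i]\ge(n\sigma_i(F)^2)^{p/2}$, which proves the first bound. Symmetrization by random signs gives
\[
2^p\,\E|S|^p\ge\E\Big(\sum_b|\xi_b|^2\Big)^{p/2}\ge n\,\E|\xi_1|^p,
\]
which proves the second.
\end{proof}

We return to the objects in \eqref{e:M}. Let $X$ have law $\mu$ and be independent of the sample. Let $\mathcal S_i$ be the $\sigma$-field generated by the symmetric functions of $X_1,\dots,X_i$. After passing to a countably generated $\sigma$-field on $E$ for which $h$ is measurable, we may assume that $L^2(\mu;\R^d)$ is separable.

\begin{lemma}\label{l:window}
Let $h\in L^p(\mu^m;\R^d)$ be a kernel, and let $j,r\ge0$ with $j+r\le2n$. Then:
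\begin{enumerate}
\item[(a)] $\big\||V_j|_\mu\big\|_p\le\|V_j(X)\|_p\le C\Delta_p$ and $\|U_n\|_p\le Cp\sqrt n\,\Delta_p$;
\item[(b)] $\big\||V_{j+r}-V_j|_\mu\big\|_p\le Cp\sqrt{r/n}\,\Delta_p$;
\item[(c)] $\big\|M_{j+r}-M_j-\sum_{i=1}^rV_j(X_{j+i})\big\|_p\le Cp^2(1+r/\sqrt n)\Delta_p$;
\item[(d)] $\big\|\E[M_{j+r}-M_j\mid\mathcal S_{j+r}]\big\|_p\le Cp\,(r/\sqrt n)\Delta_p$, provided $j\ge n/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sequence $V=(V_i)$ is a Hoeffding martingale of order $m-1$ with values in $L^2(\mu;\R^d)$. For almost every $x$, so is $V(x)=(V_i(x))$, with values in $\R^d$.

(a) The first inequality is Jensen's. For the second, note that $\Delta_p=\|V_{n-1}(X)\|_p$. Apply Lemma \ref{l:hoeff}(i) to $V(x)$, with $n-1$ in place of $n$, and integrate the $p$-th power in $x$. The bound on $U_n=\sum_{i<n}V_i(X_{i+1})$ then follows from \eqref{e:RB}.

(b) Let $i\le2n$. By Lemma \ref{l:hoeff}(ii) and part (a), $\|\sigma_i(V)\|_p\le Cn^{-1/2}\Delta_p$. The increments of $V$ satisfy the same bound. Indeed, $V_{i+1}(x)-V_i(x)=K_i(X_{i+1},x)$, where $K_i$ is $\F_i$-measurable and symmetric in its two arguments. Hence $|V_{i+1}-V_i|_\mu$ equals $\sigma_i(V(x))$ evaluated at $x=X_{i+1}$. Lemma \ref{l:hoeff}(ii), applied to $V(x)$, gives
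\[
\big\||V_{i+1}-V_i|_\mu\big\|_p=\Big(\int\|\sigma_i(V(x))\|_p^p\,\mu(dx)\Big)^{1/p}\le Cn^{-1/2}\Delta_p .
\]
Now use \eqref{e:RB} and $r^{1/p}\le\sqrt r$.

(c) Apply Lemma \ref{l:hoeff}(ii) and \eqref{e:RB} to $V(x)$, and integrate in $x$. Since $r\le2n$, this gives
\[
\|V_i(X)-V_j(X)\|_p\le Cp\,(r/n)^{1/p}\Delta_p,\qquad j\le i\le j+r .
\]
The variable in (c) is the sum of the martingale differences $(V_i-V_j)(X_{i+1})$ over $j\le i<j+r$. Their conditional standard deviations are $|V_i-V_j|_\mu$. By \eqref{e:RB} and (b), its norm is at most
\[
Cp^2\big(r/\sqrt n+(r^2/n)^{1/p}\big)\Delta_p\le Cp^2(1+r/\sqrt n)\Delta_p .
\]

(d) Averaging over permutations gives, for $l\le j+r$,
\[
\E[M_j^{(l)}\mid\mathcal S_{j+r}]=\frac{\binom jl}{\binom{j+r}l}\,M_{j+r}^{(l)},\qquad 0\le1-\frac{\binom jl}{\binom{j+r}l}\le\frac{lr}{j+r}.
\]
The components with $l>j+r$ vanish. By Lemma \ref{l:hoeff}(i), the norm in (d) is at most $C(r/n)\|U_n\|_p$, and (a) completes the proof.
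\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{c:kol}]
For $p=\log n$ we have $n^{1/(2p)}=\sqrt e$, so Theorem \ref{t:main} gives $W_p(U_n,U_N)\le\delta_n$. Markov's inequality proves the first claim. Taking $x=3$, we get $\P(U_n\le z)\le\P(U_N\le z+3\delta_n)+n^{-1}$ for all $z$, and likewise with the two variables exchanged. The second claim follows because the distribution function of $Y$ is $L$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:fixed}]
Let $l_0$ be the least $l$ with $h_l\ne0$. Then $\|U_n\|_2\asymp n^{m-l_0/2}$. Applying \eqref{e:RB} $l-1$ times to the $l$-th term of $V_{n-1}(X)$ gives
\[
\Delta_p\le\sum_{l=l_0}^mn^{m-l}(Cp\sqrt n)^{l-1}\|h_l\|_p\le Cp^{m-1}n^{m-l_0/2-1/2}\|h\|_p .
\]
Insert this in Theorem \ref{t:main} and in the definition of $\delta_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:needlet}]
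Given $X_n$, the terms of $\sum_{i<n}H_j(X_i,X_n)$ are centred and i.i.d. By rotation invariance, their variance is $\|H_j\|_2^2$. So \eqref{e:RB} and \eqref{e:needlet} give, for the normalized kernel,
\[
\Delta_p\le Cp\,\frac{\sqrt n\,\|H_j\|_2+n^{1/p}\|H_j\|_\infty}{n\|H_j\|_2}=O\Big(p\big(n^{-1/2}+n^{1/p-1}B^{qj/2}\big)\Big).
\]
Take $p=\log n$. The last assertion is \eqref{e:d2} with $\|U_n\|_2^2=d$.
\end{proof}

\end{document}
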